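# Exact Asymptotics of Optimal $H_\infty$ Rational Approximation for End-to-End Transfer Functions of Scalar PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control of a Partial Differential Equation (PDE) usually starts from a stable rational model and a bound on its $H_\infty$ error. We determine the least possible error at order $r$, up to a factor that tends to one. The result covers stable scalar evolution equations of any spatial order $n$ on an interval, with smooth real coefficients and separated boundary conditions, actuated at one end and measured at the other. If the equation attenuates high frequencies between the two ends, as parabolic equations do, the optimal error is asymptotic to $Cr^{-j}q^r$, where $q<1$ depends only on $n$. If it transmits them and the transfer function is strictly proper, the optimal error is asymptotic to $Cr^{-j}$. We give formulas for $C$, $j$ and $q$. In both cases, the optimal error is asymptotically equal to the first neglected Hankel singular value. Diffusion, dispersion and transport examples illustrate the result.

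## I. Introduction

Most tools of robust control require a rational transfer function, while PDEs have irrational ones [2]. The usual remedy is to replace the PDE by a stable rational model and treat the difference as a norm-bounded uncertainty. The accuracy available with $r$ states is then limited by $E_r$, the least $H_\infty$ error of a stable model of order $r$.

Talitckii and Peet [1] recently constructed stable models of one-dimensional PDEs by Krylov projection. Their error bound is geometric on a bounded frequency band, but its ratio tends to one as the band widens. This raises the question of what accuracy is possible over all frequencies, by any method.

The classical estimates are $\sigma_{r+1}\le E_r\le\sum_{k>r}\sigma_k$, where the $\sigma_k$ are the Hankel singular values [3], [4]. These estimates leave a gap, and the singular values of a PDE are rarely known. For analytic semigroups, Opmeer [5] proved $\sigma_r=O(e^{-c\sqrt r})$. For classes of delay systems, Glover, Lam and Partington [6] found the asymptotics of $\sigma_r$ and the order of $E_r$.

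Sharper results exist in approximation theory. For $e^{-x}$ on a half-line, Gonchar and Rakhmanov [7] found the geometric rate, and Aptekarev [8] determined the error up to a factor tending to one. Related entire functions and sectors are treated in [9], [10]. These theorems do not apply directly to PDE transfer functions, for which the number of poles at the relevant frequency scale is proportional to $r$.

In this paper, we find the asymptotics of $E_r$ for stable scalar equations of every order $n$, with smooth real coefficients, separated boundary conditions, and input and output at opposite ends. There are two cases (Thm. 10).

- If $n$ is even, or if $n$ is odd and the actuated end has fewer boundary conditions, then $E_r\sim\sigma_{r+1}\sim Cr^{-j}q^r$. The rate $q$ depends only on $n$.
- If $n$ is odd, the actuated end has more boundary conditions, and the transfer function is strictly proper, then $E_r\sim\sigma_{r+1}\sim Cr^{-j}$.

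Thus the Hankel lower bound is asymptotically attained throughout this class.

In the first case, we rescale an eigenfunction of the Hankel operator and obtain a limit problem on the unit circle. Liouville's theorem and a count of zeros then determine the singular value. The phase functions and Airy functions follow the steepest descent method of [12], and the treatment of the poles is related to the saturated regions of [13]. The idea that Hankel-norm approximants can be nearly optimal in the uniform norm is due to Trefethen [11]. In the second case, we place the poles explicitly.

Sec. II recalls the facts we need about Hankel operators. Secs. III and IV treat attenuating transfer functions, and Sec. V treats transmitting ones. Sec. VI applies the results to PDEs, and Sec. VII gives examples.

### Notation

We write $\mathbb C_\pm=\{\pm\operatorname{Re}z>0\}$, $H_\infty=H_\infty(\mathbb C_+)$ and $\check f(z)=f(-z)$. A function is *real* if $f(\bar z)=\overline{f(z)}$. Powers are principal unless stated otherwise. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $|A/B|$ is bounded above and below. The letters $c,C$ denote positive constants independent of $r$. For $0\le\rho<1$ and $0\le p<1$, let

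$$K_\rho(p)=\int_0^\infty\frac{y^{-\rho}\,dy}{\sqrt{(1+y^2)^2-4py^2}}=\frac{\pi}{2\cos(\pi\rho/2)}\,{}_2F_1\Big(\frac{1-\rho}2,\frac{1+\rho}2;1;p\Big).$$

The second form follows by expanding in $p$. In particular, $K_0$ is the complete elliptic integral with parameter $p$.

## II. Rational Approximation and Hankel Operators

Let $G\in H_\infty$ be real and continuous on $i\mathbb R\cup\{\infty\}$. We study

$$E_r=\inf\{\|G-G_r\|_{H_\infty}:\ G_r\in H_\infty\text{ is real and rational of degree at most }r\}.$$

Set $F(z)=G(-z)$. The Hankel operator $\Gamma_F:H_2(\mathbb C_+)\to H_2(\mathbb C_-)$ maps $f$ to the orthogonal projection of $Ff$. It is compact and has norm at most $\|G\|_{H_\infty}$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_{r+1}\le E_r$, and all are positive if $G$ is irrational.

Since $G$ is real, $\Gamma_F$ followed by reflection is self-adjoint and preserves real functions. Hence $\ker(\Gamma_F^*\Gamma_F-\sigma_r^2)$ is spanned by real *eigenfunctions*, which satisfy

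$$\Gamma_Ff=\varepsilon\check f,\qquad\varepsilon=\pm\sigma_r.\tag{1}$$

We use the half-plane form of the Adamjan–Arov–Krein theorem.

**Theorem 1** ([14, Thm. 1.2]; see also [15, Thm. 1.2]). *Let $\sigma_r>0$. The quotient $\Gamma_Ff/f$ on $i\mathbb R$ is the same for all nonzero $f\in\ker(\Gamma_F^*\Gamma_F-\sigma_r^2)$. If this kernel is one-dimensional, then $f$ has exactly $r-1$ zeros in $\mathbb C_+$.*

## III. Attenuating Transfer Functions

In this section, we define the first class of transfer functions and construct the phases of their Hankel eigenfunctions.

### A. Assumptions on the Poles and the Gain

Let $G\in H_\infty$ be real and meromorphic in $\mathbb C$. List its poles $-\lambda_1,-\lambda_2,\dots$ by increasing modulus, with multiplicity. Define

$$B(z)=\prod_k\frac{\lambda_k-z}{\lambda_k+z},\qquad\Phi=BF.$$

We call $G$ *attenuating* if there are $0<\rho<1$, $\tau,\gamma>0$ and real $\delta,\kappa,c_0$, with $c_0\ne0$, such that:

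- **(A1)** $\tau\lambda_k^\rho/\pi-k\to\delta$.
- **(A2)** $\Phi(z)\sim c_0z^{-\kappa}\exp\big(-\gamma z^\rho/\cos(\pi\rho/2)\big)$ as $z\to\infty$, uniformly in $\operatorname{Re}z\ge0$.

Then $B\check B=1$, $|B|\le1$ in $\mathbb C_+$, and $|G(i\nu)|\sim|c_0|\nu^{-\kappa}e^{-\gamma\nu^\rho}$.

Since $K_\rho$ increases to infinity on $[0,1)$, the following equations define $p\in(0,1)$, $q$ and $\mu$ uniquely:

$$\frac{K_\rho(p)}{K_\rho(1-p)}=\frac\tau\gamma,\qquad q=\exp\Big(-\pi\frac{K_0(1-p)}{K_0(p)}\Big),\qquad\mu=\cos\frac{\pi\rho}2\,\frac{K_\rho(p)}{K_0(p)}.\tag{2}$$

**Lemma 2.** *Assume (A1), and continue $\log B$ from $\log B(0)=0$ along the positive imaginary axis. As $z\to\infty$ in closed subsectors of $0<\arg z<\pi$,*

$$\log B(z)=-\frac{i\tau(-iz)^\rho}{\cos(\pi\rho/2)}+i\pi\Big(\delta+\frac12\Big)+o(1).$$

*Proof.* Let $h(u)=\log\frac{u^{1/\rho}-z}{u^{1/\rho}+z}$, with $h(\infty)=0$ and $h(0)=-i\pi$. Each fixed factor of $B$ contributes $h(0)+o(1)$. For large $k$, the $k$th factor contributes $h(u_k+o(1))$, where $u_k=\pi(k+\delta)/\tau$.

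In a thin sector about $u>0$ we have $|h'(u)|\le C|z|^{-\rho}(1+|u|/|z|^\rho)^{-2}$. The perturbations of the $u_k$ therefore change the sum by $o(1)$. Since $\int_0^\infty|h''|\to0$, the midpoint rule gives

$$\log B=\frac\tau\pi\int_0^\infty h(u)\,du-\Big(\delta+\frac12\Big)h(0)+o(1).$$

After integration by parts, the integral equals

$$-\int_0^\infty\frac{2z\lambda^\rho}{\lambda^2-z^2}\,d\lambda=-\frac{i\pi(-iz)^\rho}{\cos(\pi\rho/2)}.\qquad\blacksquare$$

### B. Phase Functions

Write $p=\sin^2\theta$ with $0<\theta<\pi/2$, and set

$$b=e^{i\theta},\qquad P(\zeta)=(\zeta^2-b^2)(\zeta^2-\bar b^2).$$

The lines $\mathbb Rb$ and $\mathbb R\bar b$ cut the plane into *right, top, left* and *bottom* sectors. They cut the unit circle into four arcs, which we name in the same way.

Let $R_0=\sqrt P$, with $R_0(0)=1$ and radial cuts from the zeros of $P$ to infinity. Let $R_\infty(\zeta)=-\zeta^2R_0(1/\zeta)$. Then $R_\infty=R_0$ in the top and bottom sectors, and $R_\infty=-R_0$ in the other two. Define

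$$g_0(\zeta)=\int_0^1\frac{(u^{-\rho}-1)\zeta\,du}{R_0(u\zeta)},\qquad g_\infty(\zeta)=\int_1^\infty\frac{(1-u^{-\rho})\zeta\,du}{R_\infty(u\zeta)}.$$

These functions are real, odd and holomorphic on the domains of $R_0$ and $R_\infty$, respectively, and $g_\infty(\infty)=0$. Also define

$$\Xi(\zeta)=K_\rho(1-p)\zeta^\rho-K_0(1-p),\qquad\Psi(\zeta)=iK_\rho(p)(-i\zeta)^\rho-iK_0(p).$$

Finally, in the first quadrant with the corresponding cut, let

$$U_0(\zeta)=\int_\zeta^b\frac{1-(\zeta/w)^\rho}{R_0(w)}\,dw,\qquad U_\infty(\zeta)=\int_\zeta^b\frac{1-(\zeta/w)^\rho}{R_\infty(w)}\,dw.$$

**Lemma 3.**

*(a) $g_0-g_\infty=\Psi$ in the top sector, and $g_0+g_\infty=\Xi$ in the right sector.*

*(b) $2U_0=2g_0-\Xi-\Psi$ and $2U_\infty=2g_\infty-\Xi+\Psi$.*

*(c) $\operatorname{Re}U_\infty<0$ on the ray $\{ub:u>1\}$, $\operatorname{Re}U_0>0$ on the segment $(0,b)$, and $\operatorname{Re}U_0<0$ on the arc $\{e^{i\phi}:0\le\phi<\theta\}$.*

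*(d) $\operatorname{Re}(\Xi-\Psi)\ge c|\zeta|^\rho-C$ for $\theta\le\arg\zeta\le\pi/2$.*

*(e) $\operatorname{Re}g_\infty<0$ at points of $\mathbb C_+$ with $|\zeta|>1$ or $|\arg\zeta|>\theta$.*

*(f) Near $b$ there is a conformal coordinate $\xi$ with $-U_\infty=\frac23\xi^{3/2}$ on the ray in (c). The ray, segment and arc in (c) leave $\xi=0$ with arguments $-\pi/6$, $5\pi/6$ and $-2\pi/3$.*

*Proof.* Both left sides in (a) equal $\int((\zeta/w)^\rho-1)\,dw/R_0(w)$, taken from $0$ to $\infty$ through $\zeta$. Rotating the path to the imaginary or real axis gives (a).

Both $U_0-g_0$ and $U_\infty-g_\infty$ are affine functions of $\zeta^\rho$. Moreover, $U_\infty=U_0$ above the line $\mathbb Rb$, and $U_\infty=-U_0$ below it. By (a), the difference of the two affine functions is $-\Psi$ and their sum is $-\Xi$. This gives (b).

The function $P/\zeta^2=\zeta^2+\zeta^{-2}-2\cos2\theta$ takes values in $(-\infty,0]$ only on the imaginary axis and the unit circle. Hence, in $\mathbb C_+$,

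$$\operatorname{Re}(\zeta/R_0)>0\ \text{ for }|\zeta|<1,\qquad\operatorname{Re}(\zeta/R_\infty)<0\ \text{ for }|\zeta|>1.\tag{3}$$

Radial integration gives the first two signs in (c), and shows that $\operatorname{Re}U_\infty(ub)\to-\infty$. The third sign follows from

$$\operatorname{Re}U_0(e^{i\phi})=-\int_\phi^\theta\frac{\sin(\rho(\psi-\phi))}{\sqrt{2\cos2\psi-2\cos2\theta}}\,d\psi.$$

For (d), write $\Xi-\Psi=J\zeta^\rho+\text{const}$. By (b), its real part tends to $+\infty$ along $ub$, so $\operatorname{Re}(Jb^\rho)>0$. Also $\operatorname{Re}(Ji^\rho)=K_\rho(1-p)\cos(\pi\rho/2)>0$. Positivity in the intermediate directions follows.

For $|\zeta|>1$, (e) follows from (3). For $\theta<|\arg\zeta|<\pi/2$, the function $\operatorname{Re}(\zeta/R_\infty(u\zeta))$ changes sign once on $u>0$, from positive to negative. Its integral is $\operatorname{Re}(\pm iK_0(p))=0$. Its integral against the nondecreasing weight $\max(0,1-u^{-\rho})$ is therefore negative.

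Finally, $U_\infty$ is $(\zeta-b)^{3/2}$ times a nonvanishing holomorphic function near $b$. As $u\downarrow1$, the argument of $P(ub)/b^2$ tends to $\pi/2$. By (3), the argument of $-U_\infty(ub)$ tends to $-\pi/4$. This gives the first angle in (f), and conformality gives the other two. ∎

We also need a way to remove weak singularities.

**Lemma 4.** *Let $\mathcal S_r$ be a union of a bounded number of curves of bounded length. If $h_r$ is holomorphic on a fixed open set and $|h_r|\le C\operatorname{dist}(\cdot,\mathcal S_r)^{-N}$ for a fixed $N$, then the $h_r$ are locally uniformly bounded.*

*Proof.* For $s\le1$, the $s$-neighborhood of $\mathcal S_r$ has area $O(s)$. Thus $\log^+|h_r|$ is locally bounded in $L_1$. Apply the sub-mean value inequality. ∎

## IV. The Optimal Error for Attenuating Transfer Functions

Throughout this section, $G$ is attenuating. We first rescale its Hankel eigenfunctions, then identify their limits, and finally compute $\sigma_r$ and $E_r$.

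### A. Rescaled Eigenfunctions

For large $r$, define $\Omega\to\infty$, $t$ and $\chi$ by

$$\sigma_r=|c_0|\Omega^{-\kappa}e^{-tK_0(1-p)},\qquad t=\frac{\tau\Omega^\rho}{\cos(\pi\rho/2)K_\rho(p)},\qquad\chi=tK_0(p)-\pi\Big(\delta+\frac12\Big).\tag{4}$$

Our task is to determine $t$ up to $o(1)$. Put $z=\Omega\zeta$. The functions of Sec. III-B are evaluated at $\zeta$, while $F$, $B$ and $\Phi$ are evaluated at $z$. Lem. 2, (A2) and (2) give

$$\log B=-t\Psi-i\chi+o(1),\qquad\Phi\sim\pm\sigma_r\zeta^{-\kappa}e^{-t\Xi}.\tag{5}$$

Both relations are uniform for $\zeta$ bounded away from zero. The first holds in closed subsectors of the upper half-plane, and the second in $\operatorname{Re}\zeta\ge0$. Since $|B|\le1$ in $\mathbb C_+$, symmetry and the sub-mean value inequality also give

$$|B|\le e^{-t\operatorname{Re}\Psi+o(t)}\tag{6}$$

locally uniformly in $\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta\ge0\}$.

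By (A2), $\Phi$ has finitely many zeros in $\mathbb C_+$, and none of them is a $\lambda_k$. Fix a piecewise smooth simple curve in $\mathbb C_+$, oriented upward, with these zeros on its left and all $\lambda_k$ on its right. We take it to coincide with the rays $\arg z=\pm\theta$ outside a bounded set.

By Lem. 3(d), Cauchy's formula for $F$ on $\mathbb C_-$ may be moved from the imaginary axis to this curve. Let $\Sigma$ be the part of the curve with $|\zeta|\le T$. For a sufficiently large fixed $T>1$, the same estimate gives

$$F_T(z):=\frac1{2\pi i}\int_\Sigma\frac{F(w)\,dw}{w-z},\qquad\sup_{i\mathbb R}|F-F_T|=O(\sigma_re^{-t}).\tag{7}$$

The function $F_T$ is real. Let $f$ be any real eigenfunction of $\Gamma_{F_T}$ for its $r$th singular value. Its eigenvalue satisfies $|\varepsilon|=\sigma_r(1+O(e^{-t}))$, and (1) reads

$$\varepsilon\check f(z)=\frac1{2\pi i}\int_\Sigma\frac{F(w)f(w)\,dw}{w-z}.$$

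Thus $f$ extends holomorphically to the complement of $-\Sigma$, with $f(\infty)=0$. Denoting left and right boundary values by $+$ and $-$, we have

$$\varepsilon(\check f^+-\check f^-)=Ff\quad\text{on }\Sigma.\tag{8}$$

Let $S$ be the part of $|\zeta|<T$ to the right of $\Sigma$. Define $H(z)$ in that disc by $H=f/B$ outside $S\cup(-S)$, and by

$$H=-\varepsilon\check f/\Phi,\qquad\check H=B\check f+\Phi f/\varepsilon\qquad\text{in }S.\tag{9}$$

By (8), $H$ is holomorphic off $\Sigma$, and $H^+-H^-=\varepsilon\check H/(B\Phi)$ on $\Sigma$. Now set

$$X(\zeta)=\begin{cases}X_{\rm in}=He^{-tg_0},&|\zeta|<1,\\ X_{\rm out}=fe^{-tg_\infty},&|\zeta|>1.\end{cases}$$

This function satisfies four matching relations.

**(J1)** On $\Sigma\cap\{|\zeta|<1\}$,

$$X^+-X^-=\frac{\varepsilon e^{-2tg_0}}{B\Phi}\,\check X.$$

For each $\eta>0$, the coefficient is $O(e^{-ct})$ on $|\zeta|\le1-\eta$. Indeed, on the upper segment away from zero it is $\asymp e^{-2tU_0}$, so Lem. 3(c) applies. Near zero we use (4) and the bound $|B\Phi|\ge ce^{-C|z|^\rho}$ on $\Sigma$.

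**(J2)** On $\Sigma\cap\{|\zeta|>1\}$,

$$\check X^+-\check X^-=(Fe^{2tg_\infty}/\varepsilon)\,X.$$

On the upper ray the coefficient is $\asymp e^{2tU_\infty}$. Hence it is $O(e^{-ct})$ for $|\zeta|\ge1+\eta$.

**(J3)** By (5) and Lem. 3(a), $X_{\rm in}=(e^{i\chi}+o(1))X_{\rm out}$ locally uniformly in the top sector, for $|\zeta|<T$.

**(J4)** Let $D=\Phi e^{t\Xi}/\varepsilon=\pm\zeta^{-\kappa}+o(1)$. Near each compact part of the open right arc, (9) gives

$$\check X_{\rm out}=-DX_{\rm in},\qquad\check X_{\rm in}=DX_{\rm out}+Be^{t(g_0-g_\infty)}\check X_{\rm out}.$$

In the upper half of the right sector, $g_0-g_\infty-\Psi=2U_0$. The last coefficient therefore tends to zero, by (6) and Lem. 3(c).

### B. The Limit Problem

Let $\mathcal S$ consist of the unit circle, the part of $\Sigma$ inside it and the part of $-\Sigma$ outside it, all in the $\zeta$-plane. Let $d(\zeta)$ be the distance to $\mathcal S$. The function $X$ is holomorphic off $\mathcal S$, has at most logarithmic singularities, and is $O(1/\zeta)$ at infinity. We may therefore normalize $f$ by

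$$\sup_\zeta d(\zeta)|X(\zeta)|=1.\tag{10}$$

**Lemma 5.** *Every sequence $r\to\infty$ has a subsequence along which $X$ converges to real holomorphic functions $X_0$ on $|\zeta|<1$ and $X_\infty$ on $|\zeta|>1$. The convergence is locally uniform off the lines $\mathbb Rb$ and $\mathbb R\bar b$, up to the unit circle from either side. It is uniform on $\{\operatorname{Re}\zeta\le0,\ |\zeta|\le1/2\}$, and $\zeta X$ converges uniformly on $|\zeta|\ge2T$.*

*The limits are not both zero. They are $O(|P|^{-1/4})$ near the zeros of $P$ and continue across the open arcs. For some real $\chi_*$ and $D_*=\pm\zeta^{-\kappa}$,*

$$\begin{aligned}&X_0=e^{i\chi_*}X_\infty&&\text{on the top arc},\\ &\check X_\infty=-D_*X_0,\quad\check X_0=D_*X_\infty&&\text{on the right arc}.\end{aligned}\tag{11}$$

*Proof.* We improve (10) to $|X|\le Cd^{-1/2}$ in three regions and then pass to the limit.

*Away from the circle.* On $\Sigma\cap\{|\zeta|\le1-\eta\}$, (10) gives $|\check X|\le C\Omega$. By (J1), the jump of $X$ there is $O(e^{-ct})$. The Cauchy integral of this jump is $O(e^{-ct}d^{-1/2})$. Subtracting it from $X$ leaves a holomorphic function on $|\zeta|<1-\eta$, which is locally bounded by Lem. 4. Since $d\ge c/\Omega$ in the closed left half of this disc, the subtracted term tends to zero uniformly there. The same argument with (J2) applies on $|\zeta|>1+\eta$, where the singularities left at the endpoints of $-\Sigma$ are removable.

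*Near the open arcs.* By (J3) and (J4), the pairs $(X_{\rm in},\check X_{\rm in})$ and $(X_{\rm out},\check X_{\rm out})$ are related by bounded matrices with bounded inverses. Each pair is therefore $O(1/d)$ on both sides of the arc, and is bounded by Lem. 4.

*Near $b$.* By (8), both $\check f^+$ and $\check f^-$ continue to a fixed disc about $\zeta=b$. With $g=(F/\varepsilon)^{1/2}$, the holomorphic functions

$$Y_0=gf,\qquad Y_1=-\check f^+/g,\qquad Y_2=\check f^-/g$$

have sum zero. The three curves of Lem. 3(c) cut this disc into three parts. From (5) and Lem. 3(b) we obtain the following comparisons.

| Part | First component | Second component |
|---|---|---|
| Above $\mathbb Rb$ | $Y_0\asymp Xe^{tU_\infty}$ | $Y_1\asymp\check Xe^{-tU_\infty}$ |
| Below $\mathbb Rb$, inside the circle | $Y_2\asymp Xe^{tU_0}$ | $Y_1\asymp\check Xe^{-tU_0}$ |
| Below $\mathbb Rb$, outside the circle | $Y_0\asymp Xe^{tU_\infty}$ | $Y_2\asymp\check Xe^{-tU_\infty}$ |

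Let $\omega=e^{2\pi i/3}$. By Lem. 3(f), the exponential accompanying $Y_l$ always has modulus $e_l=|\exp(-\frac23t(\omega^{-l}\xi)^{3/2})|$.

The Airy functions $A_l(w)=\omega^{-l}\operatorname{Ai}(\omega^{-l}w)$, $l=0,1,2$, also have sum zero. Any two of them have a constant nonzero Wronskian. Hence there are holomorphic $h_1,h_2$ such that

$$Y_l=h_1\,t^{1/6}A_l(t^{2/3}\xi)+h_2\,t^{-1/6}A_l'(t^{2/3}\xi),\qquad l=0,1,2.\tag{12}$$

The standard Airy estimates bound the coefficients of $h_1$ and $h_2$ by $C|\xi|^{-1/4}e_l$ and $Ce_l$. In each row of the table, the two weights $e_l$ have product one. Cramer's rule therefore gives

$$|h_1|+|h_2|\le C|\xi|^{-1/4}(|X|+|\check X|).$$

By (10) and Lem. 4, $h_1$ and $h_2$ are bounded near $b$. Returning to (12), we get $|X|+|\check X|\le C|\zeta-b|^{-1/4}$. Symmetry covers the other zeros of $P$.

*Passage to the limit.* Montel's theorem now gives the stated convergence along a subsequence. We may assume that $e^{i\chi}$ converges and that the sign in $D$ is fixed. Then (J3) and (J4) give (11). Since $d|X|\le Cd^{1/2}$ on bounded sets, the supremum in (10) is approached at a distance at least $c$ from $\mathcal S$. The limit is therefore nonzero. ∎

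**Lemma 6.** *The functions $X_0$ and $X_\infty$ have no finite zeros in their domains or on the open arcs, and $X_\infty$ has a simple zero at infinity. The changes of $\arg X_0$ along $[0,i]$ and of $\arg X_\infty$ along $[i,i\infty)$ have sum zero.*

*Proof.* By (11) and symmetry, $X_0\check X_0=X_\infty\check X_\infty$ on the top and bottom arcs. The two products have opposite signs on the other arcs. Hence $R_0X_0\check X_0$ and $R_\infty X_\infty\check X_\infty$ continue each other. The resulting function is bounded near the zeros of $P$ and at infinity, so it is constant. The constant is nonzero, because neither limit can vanish identically without the other. This proves the assertions about zeros.

We can now define

$$w_0=\log(X_0/\check X_0),\qquad w_\infty=\log(-X_\infty/\check X_\infty),$$

with $w_0(0)=w_\infty(\infty)=0$. These functions are real and odd. Their real parts are bounded, since the constant product and Lem. 5 give $X_0,X_\infty\asymp|P|^{-1/4}$. Thus $w_0/R_0$ and $w_\infty/R_\infty$ belong to the Hardy spaces $H_1$ of the disc and its exterior. Both have zero integral around the unit circle.

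By (11), $w_0-w_\infty$ is a constant $k$ on the top arc, and $w_0+w_\infty=2\kappa\log\zeta$ on the right arc. Subtracting the two integrals and using oddness gives

$$k\int_{\rm top}\frac{d\zeta}{R_0}+2\kappa\int_{\rm right}\log\zeta\,\frac{d\zeta}{R_0}=0.$$

The second integral is $-\int_{-\theta}^\theta\phi\,(2\cos2\phi-2\cos2\theta)^{-1/2}d\phi=0$. On the top arc, $d\zeta/R_0$ is real and has constant sign. Hence $k=0$. The sum of the two changes of argument is $\frac12\operatorname{Im}(w_0(i)-w_\infty(i))=0$. ∎

### C. Asymptotics of the Error

**Theorem 7.** *Let $G$ be attenuating, and define $q$ and $\mu$ by (2). Then, for some $c>0$,*

$$\sigma_r\sim|c_0|\Big(\frac{\mu\pi r}\tau\Big)^{-\kappa/\rho}q^{\,r+\delta},\qquad E_{r-1}=\sigma_r\big(1+O(e^{-cr})\big).$$

*Proof.* The proof has three parts. We show that the singular value is simple, count the zeros of $f$, and construct an approximant. It suffices to work along the subsequences of Lem. 5, since the exponential rates below do not depend on the subsequence.

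*Simplicity.* By Lems. 5 and 6, for large $r$ no real eigenfunction for the $r$th singular value of $\Gamma_{F_T}$ vanishes at zero. Its eigenvalue is thus $(\Gamma_{F_T}f/f)(0)$, which is the same for all of them by Thm. 1. Two independent eigenfunctions would then have a real combination vanishing at zero. So the singular value is simple, and $f$ has $r-1$ zeros in $\mathbb C_+$.

*Counting zeros.* On the imaginary axis, $f=Be^{tg_0}X$ for $|\zeta|<1$ and $f=e^{tg_\infty}X$ for $|\zeta|>1$. Hence $f$ has no zeros on this axis and has a simple zero at infinity. By (5), Lem. 3(a) and Lem. 6, its change of argument from $0$ to $i\infty$ is

$$t\operatorname{Im}(g_0-g_\infty-\Psi)(i)-\chi+o(1)=-\chi+o(1).$$

The argument principle gives $2\pi(r-1)=2\chi-\pi+o(1)$. Therefore

$$tK_0(p)=\pi(r+\delta)+o(1).$$

Substituting this into (4) proves the formula for $\sigma_r$.

*The approximant.* On the imaginary axis, let $u=f/\check f$ and $e=\varepsilon\check u$. Then $|e|=|\varepsilon|$ there. Fix $\theta<\theta'<\pi/2$ and a small $\eta>0$, and let $\mathcal C$ be the boundary of

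$$\{\eta\le|\zeta|\le2T,\ |\arg\zeta|\le\theta'\}.$$

We claim that $u$ continues holomorphically to the part of $\mathbb C_+$ on and outside $\mathcal C$, and to infinity, and that $u=O(e^{-ct})$ on $\mathcal C$.

On the part with $|\zeta|\ge\eta$, other than the small arc of $\mathcal C$, Lem. 6 and (J3) show that $u$ is holomorphic and $u\asymp e^{2tg_\infty}$. Lem. 3(e) gives the required bound.

For $|\zeta|\le2\eta$, the continuation is $u=Bf/\check H$. It is holomorphic because $\check X$ is bounded away from zero in the right half of this disc. By (9), it equals $B^2e^{2tg_0}X/\check X$, with an additional term $\varepsilon B/\Phi$ in $S$. Near the upper half of the small arc, $\operatorname{Re}\Psi\ge c\eta^\rho$, $g_0=O(\eta)$ and $\operatorname{Re}\Xi<0$. For small $\eta$, (5) and (6) therefore give $u=O(e^{-ct}d^{-1/2})$. Lem. 4 removes the factor $d^{-1/2}$, which proves the claim.

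By (7) and (8), $F_Tf-\varepsilon\check f$ is holomorphic in $\mathbb C_+$. Thus $F_T-e$ continues meromorphically to $\mathbb C_+$ with at most $r-1$ poles. Let $Q$ be the sum of its principal parts there. Then $F_T-Q-e$ is holomorphic on and outside $-\mathcal C$, including at infinity, while $F_T-Q$ is holomorphic inside $-\mathcal C$.

By Cauchy's formula, $F_T-Q-e$ differs from its value $Q_\infty$ at infinity by the Cauchy integral of $e$ over $-\mathcal C$. This integral is $O(\sigma_re^{-ct})$, uniformly on the imaginary axis. Hence the real stable rational function $G_{r-1}(s)=Q(-s)+Q_\infty$ satisfies

$$\|G-G_{r-1}\|_{H_\infty}\le\sigma_r\big(1+O(e^{-ct})\big).$$

Since $t\asymp r$ and $E_{r-1}\ge\sigma_r$, the proof is complete. ∎

## V. The Optimal Error for Transmitting Transfer Functions

In this section, we consider transfer functions with algebraic decay and unbounded phase lag. We call a real $G\in H_\infty$ *transmitting* if it is smooth on $i\mathbb R$ and, for $\nu\ge1$,

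$$G(i\nu)=A(\nu)e^{-i\varphi(\nu)}+A_0(\nu),\qquad\varphi(\nu)=L\nu^\rho.$$

Here $0<\rho\le1$ and $L>0$. We require, for some $\kappa,c_0>0$ and all $l\ge0$,

$$\nu^\kappa|A(\nu)|\to c_0,\qquad A^{(l)}=O(\nu^{-\kappa-l}),\qquad A_0^{(l)}=O(\nu^{-\kappa-1-l}).$$

**Theorem 8.** *If $G$ is transmitting, then*

$$E_r\sim\sigma_{r+1}\sim c_0\Big(\frac L{\pi r}\Big)^{\kappa/\rho}.$$

*Proof.* We show that accuracy $c_0\Omega^{-\kappa}$ requires about $L\Omega^\rho/\pi$ states, and that this many suffice.

Let $\Pi_+$ and $\Pi_-$ be the projections onto Fourier transforms of functions supported in positive and negative time. The $\sigma_r$ are the singular values of $\Pi_+G\Pi_-$.

We use the following estimate. Suppose $a$ is supported in an interval of length $O(\ell)$, with $a^{(l)}=O(\ell^{-l})$ for all $l$. Suppose that on this interval $\psi'\ge\Lambda/\ell$ with $\Lambda\ge1$, and $\psi^{(l+1)}=O(\ell^{-l}\psi')$. Repeated integration by parts bounds the inverse transform of $ae^{i\psi}$ at time $t\ge0$ by $C_N\ell(\Lambda+\ell t)^{-N}$. Thus, for every $N$,

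$$\|\Pi_+(ae^{i\psi})\|_\infty+\ell^{-1/2}\|\Pi_+(ae^{i\psi})\|_2=O(\Lambda^{-N}).\tag{13}$$

The same holds for $\Pi_-(ae^{-i\psi})$. Fix a small $\eta>0$ and let $\Omega\to\infty$. Negative frequencies are treated by symmetry.

*Lower bound.* Divide $[\eta\Omega,\Omega]$ into a fixed number of equal intervals $I$, on each of which $\varphi'$ varies by a factor at most $1+\eta$. Let $T_I=\min_I\varphi'$. Choose a smooth cutoff $a_I$ supported in $I$ and equal to one on a subinterval of length $(1-\eta)|I|$. Consider the functions

$$a_I(\nu)e^{i\nu t},\qquad t\in\frac{2\pi\mathbb Z}{(1-\eta)|I|}\cap[\eta T_I,(1-\eta)T_I].$$

Together with their counterparts at negative frequencies, they span a space of dimension at least $(1-O(\eta^\rho))L\Omega^\rho/\pi$.

These functions are orthogonal on the subintervals, so the norm of a combination $f$ controls its coefficients. Applying (13) with $\Lambda\asymp\Omega^\rho$ gives, for every $N$,

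$$\|\Pi_+f\|_2+\|\Pi_-(Ae^{-i\varphi}f)\|_2=O(\Omega^{-N})\|f\|_2.$$

Therefore $\|\Pi_+G\Pi_-f\|_2\ge(c_0-o(1))\Omega^{-\kappa}\|f\|_2$ on this space. The min-max principle and $\eta\to0$ give the lower bound for $\sigma_{r+1}$.

*Upper bound.* Define $\nu_k$ by $(1+2\eta)\varphi(\nu_k)=2\pi k$ for $k\ge1$. For a fixed $\beta>0$, let $\Theta$ be the stable all-pass function with

- poles $-\beta\nu_k\pm i\nu_k$ for all $\nu_k\le(1+2\eta)\Omega$, and
- $M=\lfloor\Omega^{\rho/2}\rfloor$ further poles at $-1$.

Its degree is at most $(1+2\eta)^2L\Omega^\rho/\pi+M$.

Write $\Theta(i\nu)=e^{-i\vartheta(\nu)}$. A pole $s_0$ contributes the Poisson kernel $2|\operatorname{Re}s_0|/|i\nu-s_0|^2$, of mass $2\pi$, to $\vartheta'$. The $\nu_k$ have density $(1+2\eta)\varphi'/2\pi$. Comparing the terms with $|\nu_k/\nu-1|\le\sqrt\beta$ to an integral, we can fix $\beta$ small and then $\nu_0$ large so that

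$$\vartheta'(\nu)\ge(1+\eta)\varphi'(\nu)+\frac{2M}{1+\nu^2},\qquad\nu_0\le\nu\le(1+\eta)\Omega.\tag{14}$$

Also $\vartheta^{(l+1)}=O((1+|\nu|)^{-l}\vartheta')$, because every pole is at distance at least $c(1+|\nu|)$ from $i\nu$.

Let $g(\nu)=a(\nu/\Omega)G(i\nu)$. Here $0\le a\le1$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-1-\eta,1+\eta]$. Define

$$\widetilde G=\Pi_+g-\Theta\,\Pi_+(\overline\Theta g).$$

This is the projection of $g$ onto $H_2\ominus\Theta H_2$. It is therefore real, stable and rational, with degree at most $\deg\Theta$. Its error is

$$G-\widetilde G=(G-g)+\Pi_-g+\Theta\,\Pi_+(\overline\Theta g).$$

The first term is bounded by $(c_0+o(1))\Omega^{-\kappa}$.

For the second term, note that the inverse transform of $G$ vanishes at negative times. Hence $-\Pi_-g$ is the sum of the $\Pi_-$ projections of the smooth dyadic pieces of $G-g$. By (13), the terms containing $A$ have sum $o(\Omega^{-\kappa})$. Those containing $A_0$ have sum $O(\Omega^{-\kappa-1})$, by the bounds on its derivatives.

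For the third term, split $g$ into a piece supported in $|\nu|\le2\nu_0$ and $O(\log\Omega)$ dyadic pieces. On the first piece, $\vartheta'\ge cM$. On a piece at frequency $\ell$, the phases are $\vartheta-\varphi$ and $\vartheta$. By (14), estimate (13) applies with $\Lambda\ge c(\ell^\rho+M/\ell)\ge cM^{\rho/2}$. The third term is thus $o(\Omega^{-\kappa})$.

Letting $\eta\to0$ gives the upper bound for $E_r$. ∎

## VI. Application to PDE Transfer Functions

We now apply Thms. 7 and 8 to the system

$$\begin{aligned}&\partial_tv=\sum_{l=0}^na_l(x)\,\partial_x^lv,\qquad0\le x\le1,\\&M_1v=u,\qquad M_2v=\dots=M_mv=0,\\&N_1v=\dots=N_{n-m}v=0,\qquad y=N_0v.\end{aligned}\tag{15}$$

The coefficients are smooth and real. The boundary functionals have the form

$$M_lv=\partial_x^{\alpha_l}v(0)+\cdots,\qquad N_lv=\partial_x^{\beta_l}v(1)+\cdots,$$

where the dots denote real combinations of lower derivatives at the same endpoint. All orders lie in $\{0,\dots,n-1\}$. The $\alpha_l$ are distinct, and so are $\beta_0,\dots,\beta_{n-m}$. We assume

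$$m\ge1,\qquad|2m-n|\le1,\qquad(-1)^{n+m-1}a_n>0.\tag{16}$$

This is the usual count of boundary conditions: for $\operatorname{Re}s>0$, exactly $m$ roots $\lambda$ of $a_n\lambda^n=s$ have negative real part. For even $n$, it says that the equation is parabolic with $n/2$ conditions at each end.

Let $G$ be the transfer function of (15) multiplied by a stable real rational weight $W$. We write $W(s)\sim ws^{-n_W}$ at infinity, with $w\ne0$. The choice $W=1$ is allowed. Define

$$h=|a_n|^{-1/n},\qquad L=\int_0^1h\,dx,\qquad j=\alpha_1-\beta_0+n\,n_W,$$

$$c_G=|w|\,\frac{h(1)^{\beta_0-(n-1)/2}}{h(0)^{\alpha_1-(n-1)/2}}\exp\Big(-\int_0^1\frac{a_{n-1}}{na_n}dx\Big)\frac{\prod_{l=1}^{n-m}2\left|\sin\frac{\pi(\beta_0-\beta_l)}n\right|}{\prod_{l=2}^m2\left|\sin\frac{\pi(\alpha_1-\alpha_l)}n\right|}.$$

**Lemma 9.** *Let $n\ge2$. There are constants $c_\pm$ with $|c_\pm|=1/c_G$ such that, as $z\to\infty$ in closed subsectors of $|\arg z|<\pi$,*

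$$\frac1{F(z)}=z^{j/n}\sum_\pm\big(c_\pm+o(1)\big)\exp\big(Le^{\pm i\pi m/n}z^{1/n}\big).\tag{17}$$

*In a sector about the positive real axis, $G(s)=O(e^{-c|s|^{1/n}})$.*

*Proof.* Write $s=k^n$ and $\omega_l=-e^{i\pi(m+1-2l)/n}$ for $l=1,\dots,n$. We use Birkhoff's asymptotic solutions of $\sum a_lv^{(l)}=sv$ [16, Ch. II, §4]. In each closed sector where the numbers $\operatorname{Re}(k\omega_l)$ keep their order, there is a fundamental system with

$$v_l^{(\alpha)}(x)=(k\omega_lh)^\alpha h^{-(n-1)/2}\exp\Big(\int_0^x\Big(k\omega_lh-\frac{a_{n-1}}{na_n}\Big)\Big)\big(1+O(1/k)\big),\qquad\alpha<n.$$

By Cramer's rule, $G/W$ is a quotient of determinants. The denominator has rows $M_1,\dots,M_m,N_1,\dots,N_{n-m}$ applied to this system. In the numerator, $N_0$ replaces $M_1$.

Expand each determinant along the rows belonging to $x=0$. The term that uses a set of columns $I$ for those rows carries the factor $\exp(kL\sum_{l\notin I}\omega_l)$.

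For $0<\arg k<2\pi/n$, the smallest values of $\operatorname{Re}(k\omega_l)$ occur at $l=2,\dots,m$. The next two occur at $l=1$ and $l=m+1$. Hence $I=\{2,\dots,m\}$ dominates the numerator, while $I=\{1,\dots,m\}$ and $I=\{2,\dots,m+1\}$ dominate the denominator.

These sets and their complements are cyclically consecutive. Up to unimodular factors, the corresponding minors of $[\omega_l^{\alpha_i}]$ and $[\omega_l^{\beta_i}]$ are therefore Vandermonde determinants. Their nodes are the distinct numbers $e^{-2\pi\sqrt{-1}\,\alpha_i/n}$ and $e^{-2\pi\sqrt{-1}\,\beta_i/n}$, respectively, so they are nonzero. Taking the quotient with $k=e^{i\pi/n}z^{1/n}$ gives (17) and the value of $c_G$.

Near $\arg k=0$, the set $\{1,\dots,m\}$ alone dominates the denominator, and $\operatorname{Re}(k\omega_l)\le-c|k|$ for $l\le m$. This gives the last assertion. ∎

**Theorem 10.** *Let $G$ be as above, assume (16), and suppose $G$ has no poles in $\operatorname{Re}s\ge0$.*

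*(i) Let $2m\le n$. Set*

$$\rho=\frac1n,\qquad\tau=L\sin\frac{\pi m}n,\qquad\gamma=L\cos\frac{\pi(2m-1)}{2n}.$$

*The poles $-\lambda_k$ of $G$ have a real limit $\delta=\lim(\tau\lambda_k^{1/n}/\pi-k)$, and*

$$E_r\sim\sigma_{r+1}\sim c_G\Big(\frac\tau{\mu\pi r}\Big)^jq^{\,r+1+\delta}.$$

*The numbers $q$ and $\mu$ are given by (2) and depend only on $n$. Moreover, $E_r/\sigma_{r+1}=1+O(e^{-cr})$.*

*(ii) Let $2m=n+1$. If $j>0$, then*

$$E_r\sim\sigma_{r+1}\sim c_G\Big(\frac L{\pi r}\Big)^j.$$

*If $j\le0$, then $G$ is not a uniform limit of rational functions in $H_\infty$.*

*Proof.* In case (i), $\gamma>0$, and Lem. 9 shows that $G\in H_\infty$. The quotient of the two exponentials in (17) is $e^{2i\tau z^\rho}$. Rouché's theorem therefore gives (A1), and $\delta$ is real because $G$ is real.

To verify (A2), use the identity

$$Le^{-i\pi m/n}=\frac{\gamma-i\tau e^{-i\pi\rho/2}}{\cos(\pi\rho/2)}.$$

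Together with (17) and Lem. 2, it shows that

$$\Phi(z)\,z^{j/n}\exp\big(\gamma z^\rho/\cos(\pi\rho/2)\big)$$

has a limit of modulus $c_G$ in closed subsectors of $0<\arg z\le\pi/2$. It has the conjugate limit in the reflected sectors. On circular arcs midway between the poles, (17) and $|B|\le1$ bound it by $e^{C|z|^\rho}$. The Phragmén–Lindelöf principle makes it bounded for large $z$ in the sector between. By Lindelöf's theorem, the two limits agree and the convergence is uniform.

Thus $G$ is attenuating with $\kappa=j/n$ and $|c_0|=c_G$, and Thm. 7 applies. Since $m=\lfloor n/2\rfloor$, the ratio $\tau/\gamma$ depends only on $n$.

In case (ii), Lem. 9 shows that $\nu^{j/n}e^{iL\nu^{1/n}}G(i\nu)$ has a limit of modulus $c_G$ in a complex sector about $\nu>0$. For $n=1$, this follows from the explicit solution. If $j>0$, the same formulas give $G\in H_\infty$, and Cauchy's estimates show that $G$ is transmitting with $A_0=0$. Thm. 8 then applies. If $j\le0$, then $G(i\nu)$ has no finite limit at infinity. ∎

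For $n=2$ and $n=3$, the offset $\delta$ can be read from the boundary conditions.

**Corollary 11.** *In Thm. 10(i), if $m=1$ and $W=1$, then $\delta=-\frac12-\frac jn$.*

*Proof.* The conditions $N_0v=1$ and $N_1v=\dots=N_{n-1}v=0$ fix the Cauchy data at $x=1$. Hence $1/G=M_1v$ is entire of order $1/n$, and Hadamard's factorization gives $B(s)=G(s)/G(-s)$.

For $m=1$, the expansion in Lem. 9 gives $G\sim\pm c_Gs^{-j/n}e^{-Ls^{1/n}}$ throughout $\operatorname{Re}s\ge0$, where $G$ has no zeros or poles. The constant term of $\arg B(i\nu)$ is therefore $-\pi j/n$. Compare this with Lem. 2. ∎

## VII. Examples

### A. Diffusion with Spatially Varying Coefficients

For $n=2$ we have $\tau/\gamma=\sqrt2$. The quadratic transformations in [17, §9] give

$$\frac{K_{1/2}(1-y^2)}{K_{1/2}(y^2)}=\sqrt2\,\frac{K_0\big((1-y)/(1+y)\big)}{K_0\big(2y/(1+y)\big)}.$$

Taking $y=1/3$ shows that $p=8/9$. Hence $q=\exp(-\pi K_0(1/9)/K_0(8/9))\approx1/7.459$.

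Consider a stable equation $v_t=(av_x)_x+a_0v$ with smooth coefficients, $a>0$, $v(0)=u$, $v_x(1)=0$ and $y=v(1)$. Thm. 10 and Cor. 11 give

$$E_r\sim\sigma_{r+1}\sim2\Big(\frac{a(0)}{a(1)}\Big)^{1/4}q^{\,r+1/2}.$$

Neither the reaction term nor the interior values of $a$ affect the leading term.

### B. Equations of Higher Order

For $n=3$ and $m=1$ we have $\tau=\gamma$, so $p=1/2$ and $q=e^{-\pi}$. Consider the linear Korteweg–de Vries equation

$$v_t+v_{xxx}=0,\qquad v(0)=u,\qquad v(1)=v_x(1)=0,\qquad y=v_{xx}(1).$$

It is stable, with Lyapunov function $\int_0^1(1+x)v^2dx$. Here $c_G=3$, $j=-2$ and $\delta=1/6$. Thus

$$E_r\sim4\pi^2\mu^2r^2e^{-\pi(r+7/6)},\qquad\mu\approx0.982.$$

For fourth-order parabolic equations, $\tau/\gamma=1/\sin(\pi/8)$, which gives $q\approx1/3.148$.

### C. Comparison with Krylov Reduction

Thm. 8 also applies to the transport example of [1], which has distributed input and output:

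$$v_t=(0.4x-0.5)v_x+(1-x)u,\qquad v(0)=0,\qquad y=\int_0^1xv\,dx.$$

The travel time is $L=2.5\log5$. The impulse response is an exponential polynomial on $[0,L]$ and vanishes afterwards. It reaches zero at time $L$ with slope $-0.1$. Hence $G=Q_1+e^{-Ls}Q_2$, where $Q_1,Q_2$ are rational and $Q_2\sim0.1s^{-2}$.

Subtract a fixed stable rational function equal to $Q_1+O(s^{-3})$. This changes orders by a bounded amount and leaves a transmitting function. Therefore

$$E_r\sim0.1\Big(\frac L{\pi r}\Big)^2\approx\frac{0.164}{r^2}.$$

| $r$ | 5 | 10 | 15 | 20 |
|---|---|---|---|---|
| Krylov error reported in [1] | 0.019 | 0.006 | 0.0029 | 0.0017 |
| Balanced POD error reported in [1], 1000 nodes | 0.0075 | 0.0020 | – | – |
| Leading term of $E_r$ | 0.0066 | 0.0016 | 0.00073 | 0.00041 |

The last row is an asymptotic value, not a bound at finite $r$. It suggests that the Krylov models of [1] are within a factor of about four of the optimum in this example.

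## VIII. Conclusion

We determined the optimal $H_\infty$ approximation error, up to a factor tending to one, for stable, strictly proper end-to-end transfer functions of the scalar PDEs (15)–(16). The error is geometric when high frequencies are attenuated and algebraic when they are transmitted. In both cases it is asymptotically equal to the Hankel lower bound. The results do not give explicit remainders at a prescribed order, and Thm. 10 does not cover coupled systems or sensors in the interior or at the actuated end.
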